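# Greedy Decentralized Planning with Submodular Rewards: A Proof without Duplicate Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transition independent decentralized MDPs describe agents that move separately and share a reward. Kumar, Varakantham and Kumar showed that if this reward is monotone submodular, greedy policy selection attains at least 50% of the optimal value. The usual proof enlarges the model so that one agent can execute several policies at once. We give a proof that stays inside the original model. It consists of one identity for the value of a sub-team and a three-line exchange of policies. It covers partial observability and needs a strictly weaker assumption on the reward. The same identity also gives short proofs of the online guarantee and the price of anarchy bound.

## 1 Introduction

Sensors that track targets, defenders that patrol a network and robots that search an area often interact only through a shared reward with diminishing returns. Transition Independent Decentralized MDPs (TI-Dec-MDPs) represent such teams (Becker et al. 2004), but exact solutions are out of reach for many agents. The main theorem of Kumar, Varakantham and Kumar (2017), henceforth KVK, says that planning greedily, one agent at a time, secures half of the optimal value when the reward is monotone submodular. It also holds for Transition and Observation Independent Dec-POMDPs (TOI-Dec-POMDPs).

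KVK first extend the value function to arbitrary sets of policies by duplicating agents. They prove submodularity and monotonicity by two inductions on the horizon, and then invoke the matroid theorem of Fisher, Nemhauser and Wolsey (1978). More recently, Chen et al. (2026) obtained the factor 1/2 against centralized policies, in an analysis that compares a greedy group of agents with an optimal group. Zolfimoselo, Geroliminis and Kamgarpour (2026) extended this to rewards on whole trajectories. All three papers assume a submodular reward on all subsets of a ground set, including subsets that the team can never occupy. Our proof does not evaluate the reward on such subsets.

Both of our ingredients are known from static problems. Fixing the randomness and then averaging is the method of Kempe, Kleinberg and Tardos (2003). Changing an optimal solution into the greedy one, a coordinate at a time, is the method of Buchbinder et al. (2012) and Ward and Živný (2016). An inductive form appears in Lehmann, Lehmann and Nisan (2006). In particular, our last step is the monotone case of Ward and Živný's greedy bound, which we prove in full. Our contribution is to observe that, with these two ingredients, the planning theorem needs no enlarged model.

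The results are as follows:

- We prove the 50% guarantee for both cooperative models without duplicate agents, induction on the horizon, matroids or any cited theorem. Propositions 1 and 2 are the entire proof.
- We show that this proof covers rewards for which the submodular extension required by the earlier route does not exist.
- We recover KVK's other guarantees: submodularity over sets of policies, the online bound, and price of anarchy at most 2.

## 2 Background

### 2.1 Transition Independent Dec-MDP

A TI-Dec-MDP is a tuple $\langle Ag,S,A,\{T_i\},R,H,\alpha\rangle$ with the following components:

- $Ag=\{1,\dots,n\}$ is the set of agents. A *team* is any subset $Z\subseteq Ag$, and a subscript $Z$ restricts a vector to that team.
- $S=\prod_i S_i$ and $A=\prod_i A_i$ are the finite sets of joint states and joint actions.
- $T_i(s_i,a_i,s_i')$ is the transition probability of agent $i$. Agents make their transitions independently.
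- $R(s_Z,a_Z)$ is the reward of team $Z$. As usual for ratio guarantees, $R(\emptyset)\ge 0$.
- $H$ is the horizon, and $\alpha$ is an arbitrary distribution of the joint starting state.

Agent $i$ chooses a policy $\pi_i$ from a finite set $\Pi_i$ of policies that use only its own information, for example all maps from time and local state to actions. Let $P_i(\tau_i\mid s_i,\pi_i)$ be the probability of its trajectory $\tau_i=(s_i^t,a_i^t)_{t=1}^H$ from starting state $s_i$. The value of a team is its expected total reward:

$$V(\pi_Z)=\sum_s\alpha(s)\sum_{\tau_Z}\ \prod_{i\in Z}P_i(\tau_i\mid s_i,\pi_i)\ \sum_{t=1}^H R(s_Z^t,a_Z^t).\tag{1}$$

This is the expectation that KVK compute recursively. The goal is to maximize $V(\pi)$ over joint policies $\pi=(\pi_1,\dots,\pi_n)$.

### 2.2 Monotone Submodularity

We write $X+e$ for $X\cup\{e\}$.

**Definition 1.** *A function $g:2^E\to\mathbb R$ on a finite set $E$ is **monotone submodular** if, for all $X\subseteq Y\subseteq E$ and $e\in E$,*

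$$0\le g(Y+e)-g(Y)\le g(X+e)-g(X).\tag{2}$$

This agrees with the usual definition, because the case $e\in Y$ follows from monotonicity.

**Definition 2.** *The reward is **team-submodular** if, for every fixed joint state $s$ and joint action $a$, the function $Z\mapsto R(s_Z,a_Z)$ is monotone submodular.*

KVK assume that $R$ is a monotone submodular function on all sets of local state-action pairs, with $R(s_Z,a_Z)=R(\{(s_i,a_i):i\in Z\})$. Such a reward is team-submodular: nested teams give nested sets of pairs, and adding agent $i$ adds the same pair $(s_i,a_i)$ to both. It therefore suffices to prove their theorem for team-submodular rewards.

## 3 Submodular TI-Dec-MDP

Consider the patrolling reward used by KVK, in which $m$ defenders at a target of value $y\ge0$ earn $y(1-(1-\epsilon)^m)$, with $0<\epsilon\le1$. One more defender adds $y\epsilon(1-\epsilon)^m$, which is nonnegative and nonincreasing in $m$. The sum over targets is thus team-submodular. This property passes from rewards to values, because removing some agents does not change how the others move.

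**Proposition 1.** *If $R$ is team-submodular, then for every joint policy $\pi$ the function $Z\mapsto V(\pi_Z)$ is monotone submodular.*

**Proof.** Multiply Equation 1 inside the sum over $s$ by $\sum_{\tau_i}P_i(\tau_i\mid s_i,\pi_i)=1$, for each $i\notin Z$. This gives

$$V(\pi_Z)=\mathbb E_\pi\Big[\sum_{t=1}^H R(s_Z^t,a_Z^t)\Big],\tag{3}$$

where the expectation is over a run of all $n$ agents under $\pi$. The distribution of this run does not depend on $Z$. For every run and every $t$, the function $Z\mapsto R(s_Z^t,a_Z^t)$ satisfies (2). Summing over $t$ and averaging over runs preserves (2). ■

### 3.1 Submodular TOI-Dec-POMDPs

In a TOI-Dec-POMDP, each agent acts on its own observations, which are drawn independently according to $O_i(s_i',a_i,\omega_i)$. Include these observations in $\tau_i$ and their probabilities in $P_i$. The value is then given by Equation 1, so Proposition 1 and its proof apply unchanged.

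Either model may also have a global state that the agents cannot affect. Its whole path is then sampled together with $s$ in Equation 1, and both $P_i$ and $R$ may depend on it.

## 4 Approaches

### 4.1 Greedy and Lazy Greedy

In each round, the greedy algorithm assigns one remaining agent a policy, choosing the agent and policy of highest marginal value. Lazy greedy makes such a choice with fewer evaluations. Number the agents in the order in which they are assigned, and write $\pi_{<k}=(\pi_1,\dots,\pi_{k-1})$, with similar notation for other ranges. The output $\pi$ of either algorithm satisfies

$$V(\pi_{<k},p)\le V(\pi_{\le k})\qquad\text{for all }k\text{ and all }p\in\Pi_k.\tag{4}$$

We use nothing else about the algorithms.

**Proposition 2 (Main theorem).** *In a TI-Dec-MDP or TOI-Dec-POMDP with a team-submodular reward, let $\pi$ satisfy (4). Then for every joint policy $\pi^*$,*

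$$V(\pi)\ \ge\ \tfrac12\big(V(\pi^*)+V(\emptyset)\big)\ \ge\ \tfrac12V(\pi^*).$$

**Proof.** Start from $\pi^*$ and switch agents $1,\dots,n$ to their greedy policies in turn. The value lost at switch $k$ is at most the value that greedy gained in round $k$:

$$
\begin{aligned}
V(\pi_{<k},\pi^*_{\ge k})-V(\pi_{\le k},\pi^*_{>k})
&\le V(\pi_{<k},\pi^*_{\ge k})-V(\pi_{<k},\pi^*_{>k})\\
&\le V(\pi_{<k},\pi^*_k)-V(\pi_{<k})\\
&\le V(\pi_{\le k})-V(\pi_{<k}).
\end{aligned}
$$

The first inequality is monotonicity, from Proposition 1 for the joint policy after the switch. The second is submodularity, from Proposition 1 for the joint policy before the switch, with $X=\{1,\dots,k-1\}$, $Y=Ag\setminus\{k\}$ and $e=k$. The third is (4).

Summing over $k$ gives $V(\pi^*)-V(\pi)\le V(\pi)-V(\emptyset)$. ■

This completes the proof of KVK's theorem. It allows any order of the agents and any policy classes $\Pi_i$, such as controllers of a fixed size. If round $k$ is solved only to additive error $\eta_k$, the same sum lowers the guarantee by $\frac12\sum_k\eta_k$.

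### 4.2 Comparison with Earlier Proofs

The shortest alternative that we know replaces KVK's inductions by averaging and writes out the argument of Fisher, Nemhauser and Wolsey:

$$V(\pi^*)\le V(\pi\cup\pi^*)\le V(\pi)+\sum_k\big[V(\pi_{<k},\pi_k^*)-V(\pi_{<k})\big]\le 2V(\pi)-V(\emptyset).$$

Like ours, this chain uses monotonicity, submodularity and the greedy choice. The difference is the work needed to give $V(\pi\cup\pi^*)$ a meaning. One must define the reward when an agent has two states or two actions, construct a process with up to $2n$ agents, and check that its value extends the original one. The middle inequality also contains a separate telescoping sum over the duplicates. Proposition 2 needs none of these steps.

The duplicates are not merely hidden by our notation, as the next example shows. Singh, Guillory and Bilmes (2012) found a related obstruction for bisubmodular functions.

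**Example.** Take $H=1$ and two agents, each with one state and actions $\{0,1\}$. The empty team earns $0$, either agent alone earns $1$, and the pair earns $1+a_1a_2$. The first agent to join adds $1$ and the second adds $0$ or $1$. Hence the reward is team-submodular, and Proposition 2 applies.

Let $x_a$ and $y_a$ denote action $a$ of the first and second agent. Suppose the reward had a monotone submodular extension $g$ to all subsets of $\{x_0,x_1,y_0,y_1\}$. Since $x_1$ adds nothing to $\{y_0\}$ and $y_1$ adds nothing to $\{x_0\}$, we would have

$$2=g(\{x_1,y_1\})\le g(\{x_0,y_0,x_1,y_1\})\le g(\{x_0,y_0\})=1.$$

So no such extension exists. The factor 1/2 is also attained here, since greedy may begin with $a_1=0$.

**Centralized benchmark.** The same three inequalities give the stronger comparison of Chen et al. (2026). Consider a TI-Dec-MDP with independent starting states and no global state, in which each $\Pi_k$ contains all deterministic Markov policies. Let $\pi^*$ now be a controller that sees the joint state, and run $\pi$ and $\pi^*$ independently. For disjoint teams $X$ and $Y$, read $V(\pi_X,\pi^*_Y)$ as the expected reward of the trajectories of $X$ from the first run together with those of $Y$ from the second. The first two inequalities then hold outcome by outcome.

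For the third, consider the single-agent MDP with dynamics $T_k$ and rewards

$$r^t(x,u)=\mathbb E_\pi\, R\big((s^t_{<k},x),(a^t_{<k},u)\big).$$

In this MDP, a policy $p\in\Pi_k$ has value $V(\pi_{<k},p)$. The randomized policy that privately simulates the other agents and follows $\pi^*$ has value $V(\pi_{<k},\pi^*_k)$. This cannot exceed the value of $\pi_k$, because a finite MDP with finite horizon has a deterministic Markov policy that is optimal among all randomized history-dependent policies (Puterman 1994, Chapter 4).

## 5 Further Guarantees

The main theorem does not depend on this section. Two of KVK's other statements mention duplicate agents explicitly, so we now adopt their stronger assumption on $R$ from Section 2.2.

Let $\Pi$ be the disjoint union of the $\Pi_i$. For $X\subseteq\Pi$, let $V(X)$ be the expected total reward when each policy in $X$ is executed by its own copy of the corresponding agent. Copies start in that agent's starting state and then move and observe independently. A joint policy is identified with the set of its components.

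### 5.1 Policy Sets and the Online Bound

The second claim below is the standard online bound for submodular maximization (see Goundan and Schulz 2007).

**Proposition 3.** *In both cooperative models, $V$ is monotone submodular on $2^\Pi$, for every $\alpha$ and in particular for every fixed starting state. Moreover, for all joint policies $\pi$ and $\pi^*$,*

$$V(\pi^*)-V(\pi)\le\sum_i\big[V(\pi+\pi_i^*)-V(\pi)\big]\le\sum_i\max_{p\in\Pi_i}\big[V(\pi+p)-V(\pi)\big].\tag{5}$$

**Proof.** Regard the copies as the agents of a new model, indexed by $\Pi$. Its reward is team-submodular by the argument after Definition 2, which allows two agents to have the same state-action pair. Apply Proposition 1 to the joint policy in which copy $p$ executes $p$. This proves the first claim.

For (5), monotonicity gives $V(\pi^*)\le V(\pi\cup\pi^*)$. Add the policies $\pi_i^*$ to $\pi$ one at a time. By (2), each adds at most $V(\pi+\pi_i^*)-V(\pi)$. ■

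### 5.2 Submodular TI-SG

In a Transition Independent Stochastic Game (TI-SG), agent $i$ has a private reward $R_i$ with expected total $V_i$. The social reward is $R=\sum_iR_i$, so $V=\sum_iV_i$ on joint policies. The subscript $-i$ omits agent $i$. The following argument is that of Vetta (2002), in the smoothness form of Roughgarden (2015).

**Proposition 4.** *Suppose that the social reward satisfies KVK's assumption, and that $R_i(s,a)\ge R(s,a)-R(s_{-i},a_{-i})$ for all $i,s,a$. Then every pure or mixed Nash equilibrium attains at least half of the optimal social value.*

**Proof.** Fix joint policies $\pi$ and $\pi^*$. Sum the assumed inequality over time and average it over a run of $(\pi_{-i},\pi_i^*)$. By Equation 3 and then Proposition 3,

$$V_i(\pi_{-i},\pi_i^*)\ge V(\pi_{-i},\pi_i^*)-V(\pi_{-i})\ge V(\pi+\pi_i^*)-V(\pi).$$

Now draw $\pi$ from an equilibrium. No agent gains by deviating to $\pi_i^*$, so (5) gives

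$$\mathbb E\,V(\pi)=\sum_i\mathbb E\,V_i(\pi)\ge\sum_i\mathbb E\,V_i(\pi_{-i},\pi_i^*)\ge V(\pi^*)-\mathbb E\,V(\pi).\qquad\blacksquare$$
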